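\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Correlation transfer in neural oscillators\\ from a single interspike interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the analytical long-timescale results of Barreiro, Shea-Brown and Thilo for two identical, uncoupled phase oscillators whose white-noise inputs have correlation $c$. For any smooth, nonzero phase-resetting curve that vanishes at the spike, the correlation gain $S$ is the squared correlation coefficient between one interspike interval and the noise integrated over that interval. A reflection then gives $S=0$ for the pure Type II model at every noise level, and It\^o's formula gives the weak-noise value of $S$ with its error term. We also prove the linear response law from which earlier work starts: the long-window spike count correlation exists and lies between $cS$ and $cS+c^2(1-S)$. Finally, for stationary pairs with $0<c<2/3$ and sufficiently weak noise, we confirm that the ordering of the pure Type I and Type II models reverses in a fixed window shorter than one period.
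\end{abstract}

\section{Introduction}

Neurons that share part of their input produce correlated spike trains. How much of the input correlation $c$ reaches the output depends on the dynamics of the cells and on how long they are observed. The usual measure is
\[
\rho_T=\Corr(n_1,n_2),
\]
where $n_i$ counts the spikes of cell $i$ in a window of length $T$. For small $c$, linear response theory \cite{ldl,rocha,sjdr} predicts
\begin{equation}\label{e:lr}
\lim_{T\to\infty}\rho_T\approx cS,\qquad S=\frac{\sigma^2(d\nu/d\mu)^2}{CV^2\,\nu}.
\end{equation}
Here $\sigma$ is the noise amplitude, $\nu$ the firing rate, $\mu$ a constant input, and $CV$ the coefficient of variation of the interspike intervals.

How does the gain $S$ depend on the phase-resetting curve (PRC) of an oscillating cell? Barreiro, Shea-Brown and Thilo \cite{bst} answered this for a family of PRCs running from Type I to Type II. They found that $S$ vanishes identically at the Type II end, and that its weak-noise limit falls monotonically from $2/3$ to $0$ along the family. Their derivation obtains \eqref{e:lr} from an ansatz, solves two exit time equations with irregular singular points, differentiates the resulting iterated integrals in $\mu$, and expands them asymptotically.

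The shortest later treatment that we know is by Abouzeid and Ermentrout \cite{ae}. They replace spike counts by elapsed phase, evaluate the PRC along noiseless trajectories, and average against the phase-difference density of \cite{me,nak}. This gives a weak-noise formula for general PRCs and finite $c$. It is a formal calculation at leading order, so it supplies neither an error bound nor a statement at fixed $\sigma$.

In this study we work with two random variables: an interspike interval $\tau$, and the integral $Q$ of the input noise over that interval. The main observation is that
\[
S=\Corr(\tau,Q)^2 .
\]
We first prove \eqref{e:lr} with this value of $S$ and an error of at most $c^2$ (Sec.~\ref{s:lr}). Sections~\ref{s:exit}--\ref{s:types} then replace the exit time calculations of \cite{bst}. They do not use Sec.~\ref{s:lr}, so a reader who accepts \eqref{e:lr}, as that paper does, may skip it. The long-timescale argument solves no differential equation and uses no stationary density. Section~\ref{s:short} is a supplement on short windows, which \cite{bst} studied by simulation.

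\section{Phase models and spike statistics}

\subsection{Phase equations}

Throughout, $\omega,\sigma>0$, and the PRC $Z$ is smooth, $2\pi$-periodic and not identically zero, with $Z(0)=0$. A cell driven by a Brownian motion $W$ obeys the Stratonovich equation
\begin{equation}\label{e:sde}
d\theta=\omega\,dt+\sigma Z(\theta)\circ dW,\qquad \theta\in\mathbb R,
\end{equation}
and spikes on reaching each multiple of $2\pi$. In a pair, cell $i$ is driven by $B^i=\sqrt{1-c}\,W^i+\sqrt c\,W^c$, where $0\le c\le1$ and $W^1,W^2,W^c$ are independent. The initial phases lie in $[0,2\pi)$ and have any joint law, independent of the noise. The family studied in \cite{bst} is
\begin{equation}\label{e:family}
Z_\alpha(\theta)=-\alpha\sin\theta+(1-\alpha)(1-\cos\theta),\qquad 0\le\alpha\le1,
\end{equation}
with $\alpha=0$ the pure Type I model and $\alpha=1$ the pure Type II model. We write $\av f=\frac1{2\pi}\int_0^{2\pi}f$.

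By the one-dimensional comparison theorem \cite[Prop.~5.2.18]{ks}, solutions of \eqref{e:sde} with the same noise stay in order. Also, a solution never crosses a zero of $Z$ downward, since that zero is a constant solution of the equation with $\omega=0$. In particular $n_i=\lfloor\theta_i(T)/2\pi\rfloor$. For smooth $F$ with $F'=f$, It\^o's formula reads
\begin{equation}\label{e:ito}
dF(\theta)=\Big[\omega f+\frac{\sigma^2}2Z(Zf)'\Big]dt+\sigma Zf\,dW .
\end{equation}

\subsection{Measuring one interspike interval}\label{s:isi}

Start \eqref{e:sde} at $0$, let $\tau$ be the time at which it reaches $2\pi$, and put
\[
Q=W_\tau,\qquad m=\E\tau,\qquad \nu=1/m,\qquad CV^2=\Var\tau/m^2 .
\]
The derivative $d\nu/d\mu$ refers to adding $\mu Z(\theta)\,dt$ to \eqref{e:sde}, and is taken at $\mu=0$. By the strong Markov property, successive cycles give independent copies $(\tau_k,Q_k)$ of $(\tau,Q)$.

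To bound $\tau$, take $f=e^{\lambda\theta}$ in \eqref{e:ito}, with $\lambda=\sigma^2\max (Z')^2/\omega$. Since $ZZ'+\lambda Z^2\ge-(Z')^2/(4\lambda)$, the bracket is at least $7\omega/8$ on $[0,2\pi]$. By optional stopping, the mean time to reach $2\pi$ from any point of this interval is at most $M=8e^{2\pi\lambda}/\omega$. Markov's inequality and the Markov property now give
\begin{equation}\label{e:tail}
\mathbb P(\tau>2kM)\le2^{-k},\qquad k=1,2,\dots
\end{equation}
Thus $\tau$ has an exponential moment, and its moments stay bounded as $\sigma\to0$. It follows that $\E Q=0$ and $\E Q^2=m$.

Lastly, $\Var\tau>0$. Indeed, the path passes the midpoint of a closed interval on which $Z\ne0$. There the coordinate $\int d\theta/(\sigma Z)$ is a Brownian motion with bounded drift, and it remains in the interval for any prescribed time with positive probability.

\section{Correlation over long timescales}

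\begin{theorem}
Under the assumptions of Sec.~2, let $S(\omega,\sigma)=\Corr(\tau,Q)^2$.
\begin{enumerate}
\item[(a)] The limit $\rho_\infty=\lim_{T\to\infty}\rho_T$ exists, does not depend on the initial phases, and satisfies
\[
cS\le\rho_\infty\le cS+c^2(1-S).
\]
\item[(b)] $S=\sigma^2(d\nu/d\mu)^2/(CV^2\nu)$.
\item[(c)] $S$ and $CV$ depend on $(\omega,\sigma)$ only through $\sigma/\sqrt\omega$.
\item[(d)] If $Z(\theta+\pi)=-Z(\theta)$, as for $\alpha=1$, then $d\nu/d\mu=0$ and $S=0$ for all $\omega,\sigma$.
\item[(e)] As $\sigma^2/\omega\to0$, we have $S=S_0+O(\sigma^2/\omega)$, where $S_0=\av Z^2/\av{Z^2}$. For the family \eqref{e:family},
\[
S_0=\frac{2(1-\alpha)^2}{3-6\alpha+4\alpha^2},
\]
which decreases strictly from $2/3$ at $\alpha=0$ to $0$ at $\alpha=1$.
\end{enumerate}
\end{theorem}

\subsection{Linear response with an error bound}\label{s:lr}

Let $N_{s,t}$ be the number of spikes in $(s,t]$ of a cell driven by $W$ and started at phase $0$ at time $s$, and write $N_T=N_{0,T}$. The count $N_{s,t}$ depends only on the increments of $W$ in $[s,t]$. A cell started elsewhere in $[0,2\pi)$ is trapped between this solution and its translate by $2\pi$, so it fires $N_{s,t}$ or $N_{s,t}+1$ times. Hence
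\begin{equation}\label{e:cut}
N_{s,t}-N_{s,u}-N_{u,t}\in\{0,1\},\qquad s\le u\le t .
\end{equation}
This is the estimate behind Poincar\'e's construction of the rotation number.

\subsubsection*{From one interval to a long window}

We use Wald's identities \cite{gut}. If $K$ is an integrable stopping time for i.i.d.\ square-integrable vectors $\xi_k$, then $\sum_{k\le K}(\xi_k-\E\xi_1)$ has mean zero, and its covariance matrix is $\E K$ times that of $\xi_1$.

Take $\xi_k=(\tau_k,Q_k)$ and $K=N_T+1$, so that $t_K=\sum_{k\le K}\tau_k$ is the first spike time after $T$. Comparison with a cell restarted at time $T$ bounds $t_K-T$ by a copy of $\tau$. Consequently $\E(W_{t_K}-W_T)^2=\E(t_K-T)\le m$, and
\[
\sum_{k\le K}(\tau_k-m,\;Q_k)=(T-mN_T,\;W_T)+O(1)\quad\text{in }L^2 .
\]
Wald's identities give $\E K=T/m+O(1)$, and then
\begin{equation}\label{e:wald}
\frac{\Var N_T}{T}\to\frac{\Var\tau}{m^3}>0,\qquad \Corr(N_T,W_T)^2\to S .
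\end{equation}
Let $N^i_T$ denote $N_T$ with $W$ replaced by $B^i$. Since $|n_i-N_T^i|\le1$ and the variances diverge, $\rho_T=\Corr(N^1_T,N^2_T)+o(1)$ for any initial phases.

\subsubsection*{The linear part of the spike count}

We recall the Wiener chaos expansion and Mehler's formula \cite[Secs.~1.1, 1.4]{nualart}. A square-integrable functional $F$ of $W$ is an orthogonal sum $\E F+\sum_{k\ge1}F_k$, and
\[
\Cov\big(F(B^1),F(B^2)\big)=\sum_{k\ge1}c^k\,\E F_k^2 .
\]
The linear part $F_1$ is the orthogonal projection of $F$ onto the integrals $\int a\,dW$ with deterministic $a\in L^2$.

Let $\int_0^Ta_T\,dW$ be the linear part of $N_T$, and let $\ell_T=\int_0^Ta_T^2\,dt/\Var N_T$ be its share of the variance. As $0\le c^k\le c^2$ for $k\ge2$,
\begin{equation}\label{e:sandwich}
c\,\ell_T\le\Corr(N^1_T,N^2_T)\le c\,\ell_T+c^2(1-\ell_T).
\end{equation}

The kernel $a_T$ is nearly constant. By \eqref{e:cut}, $N_T-N_{0,u}-N_{u,T}$ has variance at most $1/4$, and therefore so does its linear part:
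\[
\int_0^u\big(a_T(t)-a_u(t)\big)^2dt+\int_0^{T-u}\big(a_T(t+u)-a_{T-u}(t)\big)^2dt\le\frac14 .
\]
Using this at $u$ and at $T-u$, we see that $a_T(\cdot+u)$ and $a_T$ are both within $1/2$ of $a_{T-u}$ in $L^2[0,T-u]$. They are thus within $1$ of each other, and averaging over $u$ gives
\[
\int_0^Ta_T^2\,dt-\frac1T\Big(\int_0^Ta_T\,dt\Big)^2
=\frac1T\int_0^T\!\!\int_0^{T-u}\big(a_T(t+u)-a_T(t)\big)^2dt\,du\le1 .
\]
Since $\int_0^Ta_T\,dt=\Cov(N_T,W_T)$, this says that
\[
0\le\ell_T-\Corr(N_T,W_T)^2\le1/\Var N_T .
\]
By \eqref{e:wald}, $\ell_T\to S$. So \eqref{e:sandwich} gives the bounds in (a) for every limit point of $\rho_T$. A few more lines, given in the Appendix, show that there is only one limit point and complete (a).

\subsection{The gain in terms of exit time moments}\label{s:exit}

Adding the input $\mu$ amounts to giving $W$ the drift $b=\mu/\sigma$. For small $b$, Novikov's condition $\E e^{b^2\tau/2}<\infty$ holds by \eqref{e:tail}. Girsanov's theorem \cite[Sec.~3.5]{ks} then expresses the perturbed mean interval as
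\[
m(\mu)=\E\big[\tau\,e^{bQ-b^2\tau/2}\big].
\]
We may differentiate under the expectation, because $Q$ also has an exponential moment: Cauchy--Schwarz and $\E e^{2bQ-2b^2\tau}\le1$ give $(\E e^{bQ})^2\le\E e^{2b^2\tau}$. Hence $m'(0)=\Cov(\tau,Q)/\sigma$, and
\begin{equation}\label{e:gain}
\frac{d\nu}{d\mu}=-\frac{\Cov(\tau,Q)}{\sigma m^2},\qquad
\frac{\sigma^2(d\nu/d\mu)^2}{CV^2\,\nu}=\frac{\Cov(\tau,Q)^2}{m\Var\tau}.
\end{equation}
Since $m=\Var Q$, this proves (b).

Writing a response as a covariance with the noise is a standard device. It is the likelihood ratio method for regenerative processes \cite{gg}, and it underlies fluctuation-response relations for neurons \cite{lindner} and for general Markov processes \cite{ds,vu}. What matters here is that the other factors in \eqref{e:lr} are exactly those that normalize the covariance.

\subsection{Dependence on the input parameters}

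On the time scale $s=\omega t$, with Brownian motion $\sqrt\omega\,W_{s/\omega}$, Eqn.~\eqref{e:sde} has parameters $(1,\sigma/\sqrt\omega)$; see \cite{llb,bst}. The pair $(\tau,Q)$ becomes $(\omega\tau,\sqrt\omega\,Q)$. This changes neither its correlation coefficient nor $CV$, which proves (c).

\subsection{Type I versus Type II}\label{s:types}

\subsubsection*{The pure Type II model}

We apply the half-period symmetry noted in \cite{bst} directly to paths. Suppose that $Z(\theta+\pi)=-Z(\theta)$. Let $\tau'$ be the time taken to go from $0$ to $\pi$, and let $Q'=W_{\tau'}$. From then on, $\theta-\pi$ solves \eqref{e:sde}, starting at $0$, with the sign of the noise reversed. Therefore
\[
(\tau,Q)=(\tau'+\tau'',\;Q'-Q''),
\]
where $(\tau'',Q'')$ is an independent copy of $(\tau',Q')$. Thus
\[
\Cov(\tau,Q)=\Cov(\tau',Q')-\Cov(\tau'',Q'')=0,
\]
and (d) follows from \eqref{e:gain}.

\subsubsection*{Weak noise and general PRCs}

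By (c) we may take $\omega=1$. Write $I(f)=\int_0^\tau f(\theta)\,dt$ and $J(f)=\int_0^\tau f(\theta)\,dW$, so that $\tau=I(1)$ and $Q=J(1)$. For fixed smooth $f$, both are bounded in $L^2$ as $\sigma\to0$, by \eqref{e:tail}. Integrating \eqref{e:ito} over one cycle gives
\begin{equation}\label{e:cycle}
2\pi\av f=I(f)+\frac{\sigma^2}2I\big(Z(Zf)'\big)+\sigma J(Zf).
\end{equation}
Taking means shows that $\E I(f)=2\pi\av f+O(\sigma^2)$. By the It\^o isometry,
\begin{equation}\label{e:iso}
\Cov\big(J(f),J(g)\big)=\E I(fg)=2\pi\av{fg}+O(\sigma^2).
\end{equation}
Now put $f=1-\frac{\sigma^2}2ZZ'$ in \eqref{e:cycle}. Then $\av f=1$ and the terms of order $\sigma^2$ cancel, leaving
\begin{equation}\label{e:tau}
\frac{2\pi-\tau}\sigma=J(Z)-\frac{\sigma^2}2J(Z^2Z')-\frac{\sigma^3}4I\big(Z(Z^2Z')'\big).
\end{equation}
(The first term is the familiar first-order shift of a spike time; cf.~\cite{egu,bts}.) The right side is $J(Z)+O(\sigma^2)$ in $L^2$. Since $\av{Z^2}>0$, Eqn.~\eqref{e:iso} yields
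\[
S=\Corr\big(J(Z),J(1)\big)^2+O(\sigma^2)=\frac{\av Z^2}{\av{Z^2}}+O(\sigma^2).
\]
The leading term agrees with the formal result in \cite[Eqn.~(14)]{ae}.

For $Z=Z_\alpha$ we have $\av Z=1-\alpha$ and $2\av{Z^2}=3(1-\alpha)^2+\alpha^2=3-6\alpha+4\alpha^2$. For $\alpha<1$ this gives $2/S_0=3+\alpha^2/(1-\alpha)^2$, which increases strictly from $3$ to $\infty$. This proves (e). \qed

\medskip
The intermediate expansions of \cite{bst} are not needed above, but they can also be read from \eqref{e:tau}. Its mean and variance give $m=2\pi+O(\sigma^4)$ and $\Var\tau=2\pi\sigma^2\av{Z^2}+O(\sigma^4)$. Next, \eqref{e:cycle} gives $\E[QI(f)]=O(\sigma)$ and $\E I(Z)=2\pi\av Z-\sigma^2\E I(Z^2Z')$, where $\E I(Z^2Z')=O(\sigma^2)$ because $\av{Z^2Z'}=0$. Multiplying \eqref{e:tau} by $Q$ and using \eqref{e:gain}, we get $d\nu/d\mu=\av Z/2\pi+O(\sigma^4)$.

\section{Correlation over short timescales}\label{s:short}

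The simulations in \cite{bst} show the opposite ordering of the two types in short windows. For weak noise this can be proved by making rigorous the calculation of \cite[Sec.~III]{ae}, which uses the phase-difference density of \cite{me,nak}.

\begin{proposition}
Let $Z=Z_\alpha$, and fix $\omega>0$, $0<c<1$ and $0<T<2\pi/\omega$. For each $\sigma$, start the pair in a stationary law on the torus. Then $\lim_{\sigma\to0}\rho_T$ exists and is strictly increasing in $\alpha$.
\end{proposition}

\begin{proof}
Stationary laws exist by compactness. Let $p$ be a weak limit of them along a sequence $\sigma\to0$. The generator of the pair is
\[
\omega(\partial_1+\partial_2)+\tfrac{\sigma^2}2G,\qquad G=V_1^2+V_2^2+2cV_1V_2,\qquad V_i=Z(\theta_i)\partial_i .
\]
Letting $\sigma\to0$ in the stationarity condition shows that $p$ is invariant under joint rotation. So under $p$ the phase $\theta_1$ is uniform and independent of $\phi=\theta_2-\theta_1$.

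A smooth function $\psi(\phi)$ is annihilated by $\partial_1+\partial_2$. Hence $G\psi$ has mean zero under every stationary law, and so under $p$. We average over $\theta_1$, using $\av{ZZ'}=0$ and $\av{Z(\cdot)Z(\cdot+\phi)}=\av{Z^2}\,[S_0+(1-S_0)\cos\phi]$, to obtain
\[
\E_p\big[(1-\kappa\cos\phi)\,\psi''(\phi)\big]=0,\qquad \kappa=1-\frac{1-c}{1-cS_0}\in(0,1).
\]
Taking $\psi=e^{ik\phi}$ for $k\neq0$ shows that $\phi$ has density proportional to $1/(1-\kappa\cos\phi)$. This determines $p$. The density is a Poisson kernel, with $\E_pe^{ik\phi}=r^{|k|}$, where $r\in(0,1)$ solves $2r/(1+r^2)=\kappa$.

Now $\theta_i(T)-\theta_i(0)\to\omega T$ in every $L^q$ with $q<\infty$, and $p$ has uniform marginals. So $(n_1,n_2)$ converges in law, with its moments, to $(\chi(\theta_1),\chi(\theta_2))$ under $p$, where $\chi$ is the indicator of $[2\pi-\omega T,2\pi)$. Expanding $\chi$ in a Fourier series gives
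\[
\lim_{\sigma\to0}\rho_T=\frac{\sum_{k\ge1}r^k\,k^{-2}\sin^2(k\omega T/2)}{\sum_{k\ge1}k^{-2}\sin^2(k\omega T/2)} .
\]
As $\alpha$ increases, $S_0$ decreases strictly, so $\kappa$, $r$ and this limit increase strictly.
\end{proof}

If also $c<2/3$, the Theorem gives, for all small $\sigma$,
\[
\rho_\infty\big|_{\alpha=0}\ge c\big(\tfrac23-O(\sigma^2)\big)>c^2\ge\rho_\infty\big|_{\alpha=1},
\]
while the Proposition gives $\rho_T|_{\alpha=0}<\rho_T|_{\alpha=1}$. Thus the ordering reverses.

\section{Summary and discussion}

For identical, uncoupled phase oscillators with a smooth, nonzero PRC that vanishes at the spike, we have shown the following.
\begin{enumerate}
\item At every noise level, the long-window correlation is $c\,\Corr(\tau,Q)^2$, up to an error between $0$ and $c^2$.
\item This gain is zero for the pure Type II model. For weak noise it is $\av Z^2/\av{Z^2}+O(\sigma^2/\omega)$, with leading term $2/3$ for the pure Type I model.
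\item For stationary pairs with $0<c<2/3$ and sufficiently weak noise, these two models change places in a fixed window shorter than one period.
\end{enumerate}

In statistical terms, $S$ is the fraction of the variance of an interspike interval that is explained by linear regression on the net input received during it. In the pure Type II cell, net input has opposite effects in the two halves of the cycle, and so explains none of that variance.

Some findings of \cite{bst} are numerical, and we have not proved them. These include the near constancy of the Type I gain at moderate and large noise, the short-window ordering outside the weak-noise regime, and the value of $T$ at which the ordering switches.

\section{Appendix}

Here we show that $\Corr(N^1_T,N^2_T)$ converges for each fixed $c$. Let $Y_{s,t}=N^1_{s,t}+N^2_{s,t}$, and let $d(T)$ be the standard deviation of $Y_{0,T}$. Since
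\[
d(T)^2=2\big(1+\Corr(N^1_T,N^2_T)\big)\Var N_T,
\]
it suffices by \eqref{e:wald} to show that $d(T)/\sqrt T$ converges. By \eqref{e:cut}, $d(T)=d(\lfloor T\rfloor)+O(1)$, so we need only consider integers.

Fix positive integers $k$ and $L$. For $1\le j\le k$, Eqn.~\eqref{e:cut} gives
\[
Y_{0,kL}=Y_{0,(j-1)L}+Y_{(j-1)L,jL}+Y_{jL,kL}+e_j,\qquad 0\le e_j\le4 .
\]
Let $\mathcal F_t$ be generated by both inputs up to time $t$, and consider the orthogonal projection $\Pi_j=\E[\,\cdot\mid\mathcal F_{jL}]-\E[\,\cdot\mid\mathcal F_{(j-1)L}]$. It annihilates the first and third terms, centers the second, and sends $e_j$ to a variable of $L^2$ norm at most $2$. So each $\|\Pi_jY_{0,kL}\|_2$ is within $2$ of $d(L)$. Since $d(kL)^2=\sum_j\|\Pi_jY_{0,kL}\|_2^2$, we obtain
\[
\Big|\frac{d(kL)}{\sqrt{kL}}-\frac{d(L)}{\sqrt L}\Big|\le\frac2{\sqrt L}.
\]
Combining this with the same bound for $k$ and $L$ exchanged shows that $d(L)/\sqrt L$ is a Cauchy sequence. \qed

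\end{document}
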